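\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\gt}{\tilde{\mathbf{g}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
\large\bf A DIRECTION-BY-DIRECTION PROOF OF THE ERROR FLOOR\\
FOR HIGHLY SMOOTH ZEROTH-ORDER METHODS\\ UNDER THE PL CONDITION
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract} -- Gasnikov, Lobanov and Stonyakin showed that mini-batch SGD with a kernel gradient approximation converges linearly to an error floor $\mathcal O(d^2\Delta^{2(\beta-1)/\beta})$ on $\beta$-smooth Polyak--Lojasiewicz (PL) functions on $\R^d$ whose values are known up to an adversarial error $\Delta$. We give a short proof of this theorem. We freeze the search directions and average only over the scalar variable of the kernel. The decrease of the objective is then bounded by a sum of one-dimensional terms, and neither the bias vector nor a general theorem on biased SGD is needed. The proof gives the factor $d$ in place of $d^2$ and extends in a few lines to stochastic noise.}

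\section{Introduction}

A gradient-free method with access to noisy function values must choose the length $\gamma$ of its finite differences. Short differences amplify the noise, and long ones misrepresent the gradient. When the objective has smoothness of order $\beta>2$, a kernel cancels the leading Taylor terms and permits longer differences \cite{PT,BP}. The main theorem of \cite{GLS} (Theorem~1 there) quantifies this gain under the PL condition: Zero-Order Mini-batch SGD reaches the error $\max\{\varepsilon,\mathcal O(d^2\Delta^{2(\beta-1)/\beta})\}$ at a linear rate.

The proof in \cite{GLS} treats the approximation as a random vector in $\R^d$. It estimates the bias and the second moment of this vector, and converts them into the four parameters of the biased SGD theory of \cite{AS}. The sharper analysis of \cite{ACPT} also goes through bias and second moment, with stronger tools (see Table~\ref{tab}).

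Our starting point is that the step size in the theorem is of order $1/d$. With such a step one can afford to bound every inner product between two search directions by $1$. After that the samples of a batch no longer interact, and each of them is an estimate of the derivative of a function of one variable.

\begin{table}[ht]
\centering\small
\caption{Three analyses of Zero-Order Mini-batch SGD. The last column is the order of the noise level $\Delta$ that still allows accuracy $\varepsilon$. Notation: $\mu$ = PL constant, $p=\frac{\beta}{2(\beta-1)}\in(\frac12,1]$.}
\label{tab}
\begin{tabular}{p{3.3cm}p{8.6cm}l}\toprule
Analysis & Ingredients & Noise level\\ \midrule
\cite[Theorem 1]{GLS} & bias vector by multivariate Taylor expansion; second moment; biased SGD theorem & $(\mu\varepsilon)^p d^{-2p}$\\
\cite[Table 3]{GLS}, via \cite{ACPT} & bias vector by Stokes' theorem; second moment by the Poincar\'e inequality; biased SGD theorem & $(\mu\varepsilon)^p d^{-1}$\\
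This work & one remainder on a line; one scalar descent inequality & $(\mu\varepsilon)^p d^{-p}$\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Contribution}
\begin{itemize}
\item We prove the error floor of \cite{GLS} from first principles in about a page. The algorithm, the step sizes and the contraction factor $1-\eta\mu$ are those of \cite{GLS}, and the floor is smaller by a factor $d$ (Theorem~\ref{th:main}).
\item The statement in \cite{GLS} also lists bias and variance parameters. Our convergence proof does not use them, but they follow from its first step (Lemma~\ref{lem:par}). Two of the constants printed in \cite{GLS} need a correction (Remark~\ref{rem:const}).
\item The two one-point stochastic oracles, which have separate proofs in \cite{GLS}, are covered by the same argument (Theorem~\ref{th:stoch}).
\end{itemize}

\subsection{Paper organization}
Section~\ref{s:rel} reviews earlier work and Section~\ref{s:setup} fixes the setting. The results are stated in Sections~\ref{s:main} and~\ref{s:ext}, discussed in Section~\ref{s:disc} and summarized in Section~\ref{s:concl}. All proofs are in the appendices; the main one is Appendix~\ref{a:main}.

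\section{Related Work}\label{s:rel}

\paragraph{Polyak--Lojasiewicz condition.} The passage from a descent inequality to a linear rate is due to Polyak \cite{Pol}. It was applied to randomized coordinate descent and SGD in \cite{KNS}, and to SGD with biased gradients in \cite{AS}. Our last step is this classical recursion.

\paragraph{Kernel approximation.} The cancellation of Taylor terms by a kernel, and the Legendre construction of such kernels, come from \cite{PT}. Kernels were combined with spherical directions in \cite{BP} and studied further in \cite{APT,NG,ACPT}. The observation that independent noise need not be centered is taken from \cite{APT}. Novitskii and Gasnikov \cite{NG} reduced the factor $d$ in the bias to $\sqrt d$. Their device, which we borrow in Lemma~\ref{lem:par}, would also save a factor $d$ in the proof of \cite{GLS}, so we do not claim that saving as a new phenomenon. For strongly convex functions, a different method in \cite{LDT} tolerates the still larger noise level $(\mu\varepsilon)^pd^{-1/2}$.

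\paragraph{Descent along random directions.} Proving descent for a fixed direction and averaging afterwards is standard for coordinate methods \cite{KNS}. The argument closest to ours is the quasi-descent inequality of Kozak et al.\ \cite[Proposition~4.3]{KMR}, which concerns noiseless forward differences along orthogonal directions. We use this order of averaging for randomized kernel differences and for batches with no orthogonality.

\section{Setup}\label{s:setup}

We consider the problem $f^*:=\min_{x\in\R^d}f(x)$. The feasible set is the whole space, since the algorithm of \cite{GLS} makes no projections.

\subsection{Notation}
The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. The radius $r$ is uniform on $[-1,1]$, and the direction $\ee$ is uniform on the unit sphere and independent of $r$. The symbol $\E_r$ denotes the expectation over the radii alone. We fix $\beta\ge2$ and put $l=\lceil\beta\rceil-1$. Constants in $\mathcal O(\cdot)$ do not depend on $d$, $\Delta$ or $\varepsilon$.

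\subsection{Assumptions on the objective function}
We use the same hypotheses on $f$ as \cite{GLS}.

\begin{assumption}[Higher order smoothness]\label{as:smooth}
The function $f$ is $l$ times differentiable, $\nabla f$ is $L_2$-Lipschitz, and the Taylor polynomial $T_x$ of order $l$ at $x$ satisfies
\[ |f(z)-T_x(z)|\le L_\beta\|z-x\|^\beta\qquad\text{for all }x,z\in\R^d. \]
\end{assumption}

\begin{assumption}[$\mu$-PL]\label{as:pl}
For some $\mu>0$ and all $x$, we have $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.
\end{assumption}

We take $\mu\le L_2$, which is automatic unless $f$ is constant.

\subsection{Assumptions on the oracle and the kernel}
The oracle returns $\tilde f(x)=f(x)+\delta(x)$, where $\delta$ is any measurable function with $|\delta|\le\Delta$. The kernel $K:[-1,1]\to\R$ is square integrable and satisfies
\begin{equation}\label{kernel}
\E[rK(r)]=1,\qquad \E[r^jK(r)]=0\quad\text{for }j=0\text{ and }2\le j\le l.
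\end{equation}
We write $\kappa=\E K(r)^2$, $\kappa_0=\E|K(r)|$ and $\kappa_\beta=\E[|r|^\beta|K(r)|]$. Then $\kappa_\beta\le\kappa_0$ and $1\le\kappa_0\le\sqrt\kappa$. The Legendre kernels used in \cite{GLS} have $\kappa\le\beta^3$ (Appendix~\ref{a:leg}).

\section{Zero-Order Mini-batch SGD}\label{s:main}

Algorithm~\ref{alg} is the method of \cite{GLS}. It is driven by the kernel approximation
\begin{equation}\label{est}
\gt(x,\ee,r)=d\,\frac{\tilde f(x+\gamma r\ee)-\tilde f(x-\gamma r\ee)}{2\gamma}\,K(r)\,\ee .
\end{equation}

\begin{algorithm}[ht]
\caption{Zero-Order Mini-batch SGD \cite{GLS}}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $x_0\in\R^d$, step size $\eta$, smoothing parameter $\gamma$, batch size $B$, horizon $N$
\FOR{$k=0,\dots,N-1$}
\STATE draw fresh independent copies $(\ee_1,r_1),\dots,(\ee_B,r_B)$ of $(\ee,r)$
\STATE $x_{k+1}=x_k-\frac{\eta}{B}\sum_{i=1}^B\gt(x_k,\ee_i,r_i)$
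\ENDFOR
\STATE {\bf Return:} $x_N$
\end{algorithmic}
\end{algorithm}

Two numbers govern its behavior:
\[
\rho=\kappa_\beta L_\beta\gamma^{\beta-1}+\frac{\kappa_0\Delta}{\gamma},
\qquad
\tau=\frac{L_2\gamma}{2}+\frac{\Delta}{\gamma}.
\]
The number $\tau$ bounds the error of a single difference quotient, and $\rho$ bounds what remains of this error after averaging against the kernel.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:smooth} and \ref{as:pl} hold, and let $0<\eta\le1/(4\kappa dL_2)$. For all $\gamma>0$, $B\ge1$ and $N\ge0$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{main}
\E f(x_N)-f^*\le(1-\eta\mu)^N(f(x_0)-f^*)+\frac{5d\rho^2}{4\mu}+\frac{\eta L_2\kappa d^2\tau^2}{\mu B}.
\end{equation}
In particular, let $\varepsilon,\Delta>0$ and $\gamma=c\Delta^{1/\beta}$ with a constant $c>0$. If $B\ge\frac{d\tau^2}{\mu\varepsilon}$ and $N\ge\frac1{\eta\mu}\ln\frac{2(f(x_0)-f^*)}{\varepsilon}$, then
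\begin{equation}\label{floor}
\E f(x_N)-f^*\le\max\Big\{\varepsilon,\ \frac5\mu\Big(\kappa_\beta L_\beta c^{\beta-1}+\frac{\kappa_0}{c}\Big)^2 d\,\Delta^{\frac{2(\beta-1)}{\beta}}\Big\}.
\end{equation}
\end{theorem}

Since $\kappa\le\beta^3$ for the Legendre kernels, the theorem covers every step size $\eta\le1/((M+1)L_2)$ with $M=6\beta^3d$, as in \cite{GLS}. The proof there takes $\gamma=\Delta^{1/\beta}$ and a batch large enough to suppress a term of the same order $d\tau^2/B$. Thus \eqref{floor} implies the error floor of \cite[Theorem~1]{GLS}. Accuracy $\varepsilon$ is attainable for noise up to the order $(\mu\varepsilon/d)^{\beta/(2(\beta-1))}$. The proof is in Appendix~\ref{a:main}.

The rest of the statement in \cite{GLS} concerns the bias $\bb(x)=\E\gt-\nabla f(x)$ and the parameters in the conditions
\begin{equation}\label{cond}
\E\|\gt-\E\gt\|^2\le M\|\nabla f(x)+\bb(x)\|^2+\sigma^2,
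\qquad
\|\bb(x)\|^2\le m\|\nabla f(x)\|^2+\zeta^2 .
\end{equation}
The values printed there are $m=0$, $M\le6\beta^3d$ and
\begin{equation}\label{printed}
\sigma^2\le\beta^3d^2\Big(\frac{3L_2^2\gamma^2}{4}+\frac{2\Delta^2}{\gamma^2}\Big),
\qquad
\zeta^2\le\beta^2d^2\Big(L_\beta^2\gamma^{2(\beta-1)}+\frac{\Delta^2}{\gamma^2}\Big).
\end{equation}

\begin{lemma}\label{lem:par}
Under Assumption~\ref{as:smooth},
\begin{equation}\label{second}
\E\|\gt\|^2\le6\kappa d\,\|\nabla f(x)\|^2+\kappa d^2\Big(\frac{3L_2^2\gamma^2}{4}+\frac{2\Delta^2}{\gamma^2}\Big),
\end{equation}
and \eqref{cond} holds with $m=0$, $M=4\kappa d$, $\sigma^2=6\kappa^2d^2\tau^2$ and $\zeta^2=d\rho^2$.
\end{lemma}

See Appendix~\ref{a:par} for the proof. For $\kappa\le\beta^3$, inequality \eqref{second} gives exactly the printed $M$ and $\sigma^2$ in the form in which \cite{GLS} derives them, that is, with $\|\nabla f(x)\|^2$ on the right. In the form \eqref{cond}, our $m$ and $M$ obey the printed bounds, and our $\sigma^2$ is at most $5\beta^3$ times the printed value. Our $\zeta^2$ is at most $2\beta/d$ times the printed value, so it obeys \eqref{printed} whenever $d\ge2\beta$.

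\begin{remark}\label{rem:const}
Some adjustment of the constants in \eqref{printed} is unavoidable: Appendix~\ref{a:ex} gives an example in which neither value satisfies \eqref{cond}. The derivation in \cite{GLS} identifies $\nabla f$ with $\nabla f+\bb$ in the first condition, and weights the noise by $\kappa_\beta$ instead of $\kappa_0$ in the second. By Lemma~\ref{lem:par}, the printed bounds are valid up to factors that depend only on $\beta$.
\end{remark}

\section{Extended analysis for stochastic oracles}\label{s:ext}

Now let each call return $f(x)+\delta(x)+\xi$, with its own random variable $\xi$ satisfying $\E\xi^2\le\tilde\Delta^2$. The directions and radii of an iteration are drawn independently of the collection formed by the past and the noise variables of that iteration. The noise variables need not be centered or independent of each other.

\begin{theorem}\label{th:stoch}
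For this oracle, Theorem~\ref{th:main} holds with $\tau$ replaced by $\tau+\tilde\Delta/\gamma$ and with $\rho$ unchanged.
\end{theorem}

Stochastic noise therefore affects the batch size but not the floor, which is the conclusion of \cite[Theorem~3]{GLS}. If $\Delta=0$, the last two terms of \eqref{main} become arbitrarily small when we choose first $\gamma$ small and then $B$ large. This is the linear convergence without a floor of \cite[Theorem~2]{GLS}. The proof is in Appendix~\ref{a:stoch}.

\section{Discussion}\label{s:disc}

The proof separates the roles of the two random variables. The radius is responsible for higher order smoothness and for the noise. The direction enters only in the last step, where it turns squared directional derivatives into $\|\nabla f\|^2/d$. Consequently both theorems remain true for any unit directions that are independent of the radii and of the past and satisfy $\E\sum_i\ee_i\ee_i^{\top}=(B/d)I$. Examples are random coordinates, orthonormal bases, and one random direction repeated $B$ times.

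Bounding the inner products by $1$ limits the argument to steps of order $1/d$, which are the steps of \cite[Theorem~1]{GLS}. Large batches also admit longer steps. Batching divides $M$ and $\sigma^2$ in Lemma~\ref{lem:par} by $B$, so that regime remains accessible through \cite{AS}. We have not treated the two-point oracle $f(x,\xi)+\delta(x)$, which \cite{GLS} discusses outside its theorems.

\section{Conclusions}\label{s:concl}

The error floor of kernel-based mini-batch SGD under the PL condition follows from a Taylor estimate on a line and a scalar quadratic inequality. This route is shorter than the analysis through biased SGD, loses one power of the dimension fewer, and handles deterministic and stochastic noise together.

\appendix

\section{Auxiliary Facts}

\subsection{Lipschitz gradient}
Integrating $\nabla f$ along the segment from $x$ to $z$ gives
\begin{equation}\label{lip}
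|f(z)-f(x)-\ip{\nabla f(x)}{z-x}|\le\tfrac{L_2}{2}\|z-x\|^2 .
\end{equation}

\subsection{Random direction}
By symmetry $\E[\ee\ee^\top]$ is a multiple of the identity, and its trace is $1$. Hence
\begin{equation}\label{iso}
\E[\ee\ee^\top]=I/d,\qquad \E\ip{v}{\ee}^2=\|v\|^2/d\quad(v\in\R^d).
\end{equation}

\subsection{Legendre kernels}\label{a:leg}
This fact serves only to compare our constants with those of \cite{GLS}. Let $P_j$ be the Legendre polynomials, let $n$ be an integer with $l\le n\le\beta$, and put $K=\sum_{j=0}^n(2j+1)P_j'(0)P_j$. The $P_j$ are orthogonal with $\E P_j(r)^2=1/(2j+1)$. Therefore $\E[K(r)q(r)]=q'(0)$ for every polynomial $q$ of degree at most $n$, which gives \eqref{kernel}, and $\kappa=\sum_{j\le n}(2j+1)P_j'(0)^2$.

We have $P_j'(0)=0$ for even $j$ and $|P_j'(0)|=\frac32\cdot\frac54\cdots\frac{j}{j-1}$ for odd $j$. Since $(\frac{i}{i-1})^2\le\frac{i}{i-2}$ for $i\ge3$, it follows that $P_j'(0)^2\le j$. So $\kappa$ is at most the sum of $j(2j+1)$ over odd $j\le\beta$. The first two partial sums are $3\le2^3$ and $24\le3^3$, and each later term is at most $j^3-(j-2)^3$. Hence $\kappa\le\beta^3$.

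\section{Proof of Theorem \ref{th:main}}\label{a:main}

\subsection{Kernel approximation on a line}\label{a:line}
Fix a point $x$ and a unit vector $\ee$, and put
\[
a=\ip{\nabla f(x)}{\ee},\qquad
\psi(t)=\tilde f(x+t\ee)-f(x)-at,\qquad
w(r)=\frac{\psi(\gamma r)-\psi(-\gamma r)}{2\gamma}.
\]
Then \eqref{est} reads $\gt=d\,S\,\ee$ with the scalar $S=K(r)(ar+w(r))$.

By \eqref{lip}, $|\psi(t)|\le L_2t^2/2+\Delta$, so $|w|\le\tau$. By Assumption~\ref{as:smooth}, $\psi(t)$ is within $L_\beta|t|^\beta+\Delta$ of a linear combination of $t^2,\dots,t^l$. The kernel annihilates these powers by \eqref{kernel}, so $|\E_r[Kw]|\le\rho$. Since $\E[rK]=1$, the mean $s=\E_rS$ equals $a+\E_r[Kw]$. Thus
\begin{equation}\label{line}
|s-a|\le\rho,\qquad \E_rS^2\le\kappa(|a|+\tau)^2\le2\kappa(a^2+\tau^2).
\end{equation}

\subsection{One step with fixed directions}\label{a:step}
Fix $x_k$ and arbitrary unit vectors $\ee_1,\dots,\ee_B$. Let $a_i,S_i,s_i$ be the above quantities for the $i$-th sample. Put $h=\eta d$ and $\lambda=L_2h$, so that $\lambda\le\lambda\kappa\le\frac14$. The update is $x_{k+1}=x_k-\frac hB\sum_iS_i\ee_i$, and \eqref{lip} gives
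\[
f(x_{k+1})-f(x_k)\le-\frac hB\sum_ia_iS_i+\frac{h\lambda}{2B^2}\sum_{i,j}S_iS_j\ip{\ee_i}{\ee_j}.
\]
The radii are independent, so a term with $i\ne j$ has mean $s_is_j\ip{\ee_i}{\ee_j}\le\frac12(s_i^2+s_j^2)$. This separates the samples:
\[
\E_rf(x_{k+1})-f(x_k)\le\frac hB\sum_i\Big[-a_is_i+\lambda\,\frac{(B-1)s_i^2+\E_rS_i^2}{2B}\Big].
\]
By \eqref{line}, $-a_is_i\le-a_i^2+\rho|a_i|\le-\frac34a_i^2+\rho^2$ and $s_i^2\le2(a_i^2+\rho^2)$. As $\kappa\ge1$, the fraction in the bracket is at most $\kappa a_i^2+\rho^2+\kappa\tau^2/B$. Therefore
\begin{equation}\label{step}
\E_rf(x_{k+1})-f(x_k)\le\frac hB\sum_i\Big[-\frac{a_i^2}{2}+\frac{5\rho^2}{4}+\frac{\lambda\kappa\tau^2}{B}\Big].
\end{equation}

\subsection{Convergence rate}\label{a:rate}
Now average over the directions. By \eqref{iso} and Assumption~\ref{as:pl},
\[
\tfrac h2\,\E[a_i^2\mid x_k]=\tfrac\eta2\|\nabla f(x_k)\|^2\ge\eta\mu(f(x_k)-f^*).
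\]
Hence \eqref{step} yields
\[
\E f(x_{k+1})-f^*\le(1-\eta\mu)\big(\E f(x_k)-f^*\big)+\eta d\Big(\frac{5\rho^2}{4}+\frac{\lambda\kappa\tau^2}{B}\Big).
\]
Iterating and using $\sum_{k\ge0}(1-\eta\mu)^k=1/(\eta\mu)$ proves \eqref{main}.

For the stated $N$ and $B$, the first term of \eqref{main} is at most $\varepsilon/2$, and the third is at most $d\tau^2/(4\mu B)\le\varepsilon/4$. The total is at most $\frac34\varepsilon+\frac14\cdot\frac{5d\rho^2}{\mu}\le\max\{\varepsilon,5d\rho^2/\mu\}$. Substituting $\gamma=c\Delta^{1/\beta}$ into $\rho$ gives \eqref{floor}. \qed

\section{Proof of Lemma \ref{lem:par}}\label{a:par}

We keep the notation of Appendix~\ref{a:line}. By \eqref{line},
\begin{equation}\label{g2}
\E\|\gt\|^2\le\kappa d^2\,\E(|a|+\tau)^2 .
\end{equation}
Since $\frac16+\frac13+\frac12=1$, the Cauchy--Schwarz inequality gives $(|a|+\tau)^2\le6a^2+3(L_2\gamma/2)^2+2(\Delta/\gamma)^2$. With \eqref{iso}, this is \eqref{second}.

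Next, \eqref{iso} gives $\bb=d\,\E[(s-a)\ee]$. As in \cite{NG}, we pair this identity with a fixed vector, here $\bb$ itself:
\[
\|\bb\|^2=d\,\E[(s-a)\ip{\bb}{\ee}]\le\sqrt d\,\|\bb\|\,\sup_{\ee}|s-a| .
\]
The quantity $|s-a|=|\E_r[Kw]|$ is bounded both by $\rho$ and by $\sqrt\kappa\,\tau$. So $\|\bb\|^2\le d\rho^2$ and $\|\bb\|^2\le\kappa d\tau^2$. Finally, by \eqref{g2}, \eqref{iso} and $\|\nabla f\|^2\le2\|\nabla f+\bb\|^2+2\|\bb\|^2$,
\[
\E\|\gt-\E\gt\|^2\le2\kappa d\|\nabla f\|^2+2\kappa d^2\tau^2\le4\kappa d\|\nabla f+\bb\|^2+6\kappa^2d^2\tau^2 .
\]
This proves the lemma. \qed

\section{Proof of Theorem \ref{th:stoch}}\label{a:stoch}

In Appendix~\ref{a:step}, fix also the noise values $\xi_i,\xi_i'$ of the two calls made for each sample. The radii remain independent and uniform. The only change is that the remainder $w$ of the $i$-th sample is shifted by the constant $\nu_i=(\xi_i-\xi_i')/(2\gamma)$. Since $\E K=0$, the mean $s_i$ is unaffected. So \eqref{line}, and then \eqref{step}, hold with $\tau+|\nu_i|$ in place of $\tau$ for the $i$-th sample. From $\E\nu_i^2\le\tilde\Delta^2/\gamma^2$ we get $\E(\tau+|\nu_i|)^2\le(\tau+\tilde\Delta/\gamma)^2$, and Appendix~\ref{a:rate} applies as before. \qed

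\section{Example for Remark \ref{rem:const}}\label{a:ex}

Let $d=1$ and $\beta=3.1$. The Legendre kernel is $K(r)=\frac{15}{4}r(5-7r^2)$, and direct integration gives
\[
\kappa=\tfrac{75}{4},\qquad \kappa_0=\tfrac{435}{112},\qquad \E[r^2K^2]=\tfrac{25}{4},\qquad \E[rK|K|]=\tfrac{31275}{6272}<5 .
\]
The function $f(y)=L_2y^2/2$ satisfies Assumptions~\ref{as:smooth} and~\ref{as:pl} for all $L_2,L_\beta>0$, with $\mu=L_2$. Choose $x$ with $f'(x)=-\kappa_0\Delta/\gamma$, and let $\delta(x+t)=\Delta\operatorname{sign}K(t/\gamma)$ for $|t|\le\gamma$. As $K$ is odd, at this point
\[
\gt=\frac{\Delta}{\gamma}\big(|K(r)|-\kappa_0\,rK(r)\big).
\]
Thus $f'(x)+\bb(x)=\E\gt=0$ and $\bb(x)=\kappa_0\Delta/\gamma$. Whatever $M$ is, conditions \eqref{cond} with $m=0$ force
\[
\zeta^2\ge\kappa_0^2\,\frac{\Delta^2}{\gamma^2}>15\,\frac{\Delta^2}{\gamma^2},
\qquad
\sigma^2\ge\Big(\tfrac{75}{4}-10\kappa_0+\tfrac{25}{4}\kappa_0^2\Big)\frac{\Delta^2}{\gamma^2}>74\,\frac{\Delta^2}{\gamma^2}.
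\]
Since $\beta^2<10$ and $2\beta^3<60$, both bounds in \eqref{printed} fail when $L_2$ and $L_\beta$ are small.

\end{document}
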